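# Guaranteed Cost Observer Design for Linear Aperiodic Sampled-Data Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guaranteed cost design theorem of Ferrante and Seuret is revisited. It concerns a hybrid observer for a linear plant whose sampling intervals lie between two positive bounds. The theorem states that three matrix inequalities ensure global exponential stability of the estimation error and a bound on a quadratic cost. Both conclusions are obtained here from one estimate over a sampling interval, without any auxiliary stability or cost evaluation result. The key point is that the positive definite weight on the jump cost already makes the Lyapunov function contract at every measurement. No decay between measurements is needed, so the flow inequalities may be nonstrict and the flow weight may be positive semidefinite.

**Index Terms.** Sampled-data observers, hybrid systems, guaranteed cost, LMIs.

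## I. Introduction

### A. Motivation

An observer fed by sporadic measurements can correct its estimate when a measurement arrives, and also while it waits for the next one. Ferrante and Seuret [5] combined the two corrections. Their main result, [5, Theorem 3], computes the gains from matrix inequalities and certifies both exponential stability and a cost bound. Its proof establishes stability first and then treats the cost in a second Lyapunov analysis. This note shows that the second analysis is enough for both.

### B. Problem Formulation

The plant is

$$\dot z=Az,\qquad y=Cz,\qquad z\in\mathbb R^{n_z},\ y\in\mathbb R^{n_y}.$$

Its output is measured at times $t_1,t_2,\dots$ which satisfy, for given $0<T_1\le T_2$,

$$0\le t_1\le T_2,\qquad T_1\le t_{j+1}-t_j\le T_2\quad(j\ge1).\tag{1}$$

The observer of [5] is

$$\begin{aligned}
&\dot{\hat z}=A\hat z+L\theta, &&\dot\theta=H\theta &&\text{between measurements},\\
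&\hat z^+=\hat z+F(y-C\hat z), &&\theta^+=(I-CF)(y-C\hat z) &&\text{at measurements}.
\end{aligned}\tag{2}$$

The gains $L,H,F$ must ensure exponential convergence and a guaranteed cost for every sequence satisfying (1).

### C. Related work

The only earlier proof of the design theorem known to me is the one in [5]. It has five stages.

1. The design inequalities are weakened to analysis inequalities without cost weights.
2. These are shown to imply four Lyapunov conditions, including a uniform decay rate during flows [5, Theorem 2].
3. The decay is integrated and converted to hybrid time through [3, Lemma 1], which gives stability [5, Theorem 1].
4. The flow and jump calculations are repeated with the weights restored.
5. The convergence obtained in stage 3 is used to apply [4, Corollary 1], which bounds the cost.

The tools used below are known. The Lyapunov function, its derivative, and the reduction to two endpoint inequalities come from [5], which builds on [3]. Summing a dissipation inequality is the usual way to bound a cost; see [4] for hybrid systems. Deducing stability from nonincrease during flows and strict decrease at recurring jumps is also standard. See [1, Theorem 2.2], [6, Chapter 3], [7], and, for observers, [2].

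### D. Outline of the Proposed Solution

At a measurement, the auxiliary error of the observer is reset to zero. The value of the Lyapunov function after the jump is therefore controlled by the plant estimation error alone. The jump cost is positive definite in that error, so paying it reduces the Lyapunov function by a fixed factor. Measurements arrive at least once every $T_2$ time units, and exponential stability follows.

### E. Contribution and organization

The contribution is the observation that the inequalities of stage 4 make a separate stability analysis unnecessary. Each matrix inequality is then used once, no decay rate during flows is derived or integrated, and no external result is invoked. The conclusions of [5, Theorem 3] are obtained in full, under weaker hypotheses.

Section II sets up the error system. Section III-A contains the whole proof. Section III-B recovers the two intermediate theorems of [5], which that proof does not use. Section IV gives an example in which the Lyapunov function has no decay rate during flows.

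### F. Notation

The set of symmetric positive definite $n\times n$ matrices is $\mathbb S^n_+$, and $\operatorname{He}(M)=M+M^{\mathsf T}$. A block determined by symmetry is written $\bullet$. The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $(u,v)$ is the column obtained by stacking $u$ and $v$. A superscript $+$ marks a value just after a jump.

### G. Preliminaries on Hybrid Dynamical Systems

As in [6], a solution $\phi(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. It is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

**Definition 1.** A closed set $\mathcal A$ is *globally exponentially stable* (GES) if all maximal solutions are complete and, for some $k,\lambda>0$ independent of the solution,

$$|\phi(t,j)|_{\mathcal A}\le ke^{-\lambda(t+j)}|\phi(0,0)|_{\mathcal A}\qquad\forall(t,j)\in\operatorname{dom}\phi.\tag{3}$$

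## II. Hybrid Modeling

Following [5], set $\varepsilon=z-\hat z$ and $\tilde\theta=C\varepsilon-\theta$, and let $\tau$ be the time left until the next measurement. The state $x=(\varepsilon,\tilde\theta,\tau)$ lies in $\mathcal C=\mathbb R^{n_z+n_y}\times[0,T_2]$. By (2), it flows according to

$$\begin{aligned}
\dot\varepsilon&=(A-LC)\varepsilon+L\tilde\theta,\\
\dot{\tilde\theta}&=\big(CA-(CL+H)C\big)\varepsilon+(CL+H)\tilde\theta,\qquad \dot\tau=-1,
\end{aligned}\tag{4a}$$

and, when $\tau=0$, it jumps according to

$$\varepsilon^+=(I-FC)\varepsilon,\qquad\tilde\theta^+=0,\qquad\tau^+\in[T_1,T_2].\tag{4b}$$

Call this system $\mathcal H_e$. The set to be stabilized is $\mathcal A=\{0\}\times\{0\}\times[0,T_2]$, and $|x|_{\mathcal A}=|(\varepsilon,\tilde\theta)|$ on $\mathcal C$.

The error dynamics are linear, so each flow continues until the timer reaches zero. A jump then returns the state to $\mathcal C$. Hence every maximal solution is complete, with domain $\bigcup_{j\ge0}[t_j,t_{j+1}]\times\{j\}$, where $t_0=0$ and (1) holds.

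Given symmetric weights $Q_F,Q_J\succeq0$, let $q_c(x)=\varepsilon^{\mathsf T}Q_F\varepsilon$ and $q_d(x)=\varepsilon^{\mathsf T}Q_J\varepsilon$. Grouped by sampling intervals, the cost that [5] assigns to a maximal solution is

$$\mathcal J(\phi)=\sum_{j\ge0}(J^c_j+J^d_j),\qquad J^c_j=\int_{t_j}^{t_{j+1}}q_c(\phi(t,j))\,dt,\qquad J^d_j=q_d(\phi(t_{j+1},j)).$$

Its supremum over the maximal solutions starting at $\xi\in\mathcal C$ is denoted by $\mathcal J^\star(\xi)$.

## III. Observer Design

### A. Guaranteed Cost Observer Design

Let $P_1\in\mathbb S^{n_z}_+$, $P_2\in\mathbb S^{n_y}_+$, $X\in\mathbb R^{n_y\times n_y}$, $Y,Z\in\mathbb R^{n_z\times n_y}$, and $\delta,\eta>0$. Put $\mu(s)=(1+\eta)s-1$ and define

$$\mathsf R(s)=\begin{bmatrix}\operatorname{He}(P_1A-YC)+\delta P_1+sQ_F& Y+\mu(s)(P_2CA-XC)^{\mathsf T}\\ \bullet&\mu(s)\operatorname{He}(X)-\delta P_2\end{bmatrix},$$

$$V(x)=e^{-\delta\tau}\varepsilon^{\mathsf T}P_1\varepsilon+(1+\eta-e^{-\delta\tau})\tilde\theta^{\mathsf T}P_2\tilde\theta.\tag{5}$$

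The matrices $\mathsf R(1)$ and $\mathsf R(e^{\delta T_2})$ are the matrices $\mathsf R_1$ and $\mathsf R_2$ of [5]. Thus [5, Theorem 3] is the case of the next result in which $Q_F\succ0$ and the inequalities (6) are strict.

**Theorem 1.** *Let $Q_F\succeq0$ and $Q_J\succ0$. Suppose that the data above satisfy*

$$\mathsf R(1)\preceq0,\qquad\mathsf R(e^{\delta T_2})\preceq0,\tag{6}$$

$$\begin{bmatrix}-P_1+Q_J&P_1-C^{\mathsf T}Z^{\mathsf T}\\ \bullet&-e^{\delta T_1}P_1\end{bmatrix}\preceq0,\tag{7}$$

*and select the gains*

$$L=P_1^{-1}Y,\qquad H=P_2^{-1}X-CP_1^{-1}Y,\qquad F=P_1^{-1}Z.\tag{8}$$

*Then:*

*(i) $\mathcal A$ is GES for $\mathcal H_e$;*

*(ii) $\mathcal J^\star(\xi)\le V(\xi)$ for every $\xi\in\mathcal C$.*

*Proof.* Write $a=\varepsilon^{\mathsf T}P_1\varepsilon$, $b=\tilde\theta^{\mathsf T}P_2\tilde\theta$ and $s=e^{\delta\tau}$, so that $V=(a-b)/s+(1+\eta)b$. With the gains (8), the dynamics (4) give

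$$P_1\dot\varepsilon=(P_1A-YC)\varepsilon+Y\tilde\theta,\qquad P_2\dot{\tilde\theta}=(P_2CA-XC)\varepsilon+X\tilde\theta,\qquad P_1\varepsilon^+=(P_1-ZC)\varepsilon.$$

During flows $\dot s=-\delta s$, and therefore

$$s(\dot V+q_c)=\dot a+\mu(s)\dot b+\delta(a-b)+sq_c=(\varepsilon,\tilde\theta)^{\mathsf T}\mathsf R(s)(\varepsilon,\tilde\theta)\le0.\tag{9}$$

The inequality follows from (6), since $\mathsf R$ is affine and $1\le s\le e^{\delta T_2}$.

At a jump, the quadratic form (7) evaluated at $(\varepsilon,e^{-\delta T_1}\varepsilon^+)$ equals $-a+q_d+e^{-\delta T_1}a^+$. Since $\tilde\theta^+=0$ and $\tau^+\ge T_1$,

$$V(x^+)\le e^{-\delta T_1}a^+\le a-q_d(x).\tag{10}$$

Fix a maximal solution $\phi$. Let $v_j=V(\phi(t_j,j))$, and let $a_j$ be the value of $a$ at $\phi(t_{j+1},j)$. At the latter point $\tau=0$, so $V=a+\eta b\ge a$. Hence (10) and the integral of $\dot V+q_c\le0$ over $[t_j,t_{j+1}]$ give

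$$\boxed{\,v_{j+1}+J^d_j\ \le\ a_j\ \le\ v_j-J^c_j.\,}\tag{11}$$

Summing over $j$ and using $V\ge0$ yields $\mathcal J(\phi)\le v_0$. This proves (ii).

Since $Q_J\succ0$, there is $\rho\in(0,1)$ with $P_1-Q_J\preceq\rho P_1$. Then (11) also gives

$$v_{j+1}\le a_j-J^d_j\le\rho a_j\le\rho v_j.$$

The two scalar coefficients in (5) lie in $[e^{-\delta T_2},1]$ and $[\eta,1+\eta]$. Thus $c_1|x|_{\mathcal A}^2\le V(x)\le c_2|x|^2_{\mathcal A}$ on $\mathcal C$ for some $c_1,c_2>0$. As $V$ does not increase during flows, $V(\phi(t,j))\le v_j\le\rho^jv_0$, and so

$$c_1|\phi(t,j)|_{\mathcal A}^2\le c_2\,\rho^j\,|\phi(0,0)|^2_{\mathcal A}.\tag{12}$$

Define $\lambda>0$ by $\rho=e^{-2\lambda(1+T_2)}$. By (1), $t+j\le(1+T_2)(j+1)$, so $\rho^{j+1}\le e^{-2\lambda(t+j)}$. Hence (12) implies (3) with $k=\sqrt{c_2/(\rho c_1)}$. This proves (i). ∎

**Remark 1.** The proof gives a convergence rate that can be read from $P_1$, $Q_J$ and $T_2$ alone. Any $\rho\in(0,1)$ with $\rho\ge1-\lambda_{\min}(P_1^{-1}Q_J)$ is admissible.

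### B. Stability Conditions for Given Gains

For completeness, the two intermediate results [5, Theorems 1 and 2] are recovered next. They involve no cost, so their decay comes from the flows, as it does in [5]. Both refer to the following assumption of that paper.

**Assumption 1.** There are continuously differentiable functions $V_1(\varepsilon,\tau)$ and $V_2(\tilde\theta,\tau)$, positive numbers $\alpha_1,\alpha_2,\omega_1,\omega_2,\chi_c$, and $\varpi_d\in[0,1)$ such that, for all $x\in\mathcal C$ and $\nu\in[T_1,T_2]$:

- (A1) $\alpha_1|\varepsilon|^2\le V_1(\varepsilon,\tau)\le\alpha_2|\varepsilon|^2$;
- (A2) $\omega_1|\tilde\theta|^2\le V_2(\tilde\theta,\tau)\le\omega_2|\tilde\theta|^2$;
- (A3) $V_1((I-FC)\varepsilon,\nu)\le(1-\varpi_d)V_1(\varepsilon,0)$;
- (A4) the derivative of $W=V_1+V_2$ along (4a) satisfies $\dot W\le-2\chi_cW$.

**Proposition 1.** *Let $L,H,F$ be given.*

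*(i) Under Assumption 1, $\mathcal A$ is GES for $\mathcal H_e$.*

*(ii) Let $P_1,P_2\succ0$ and $\delta,\eta>0$. Set $Y=P_1L$, $X=P_2(CL+H)$, $Z=P_1F$ and $Q_F=Q_J=0$. If (6) holds strictly and (7) holds, then the two summands in (5) satisfy Assumption 1, and $\mathcal A$ is GES for $\mathcal H_e$.*

*Proof.* (i) By (A1)–(A3) and $\tilde\theta^+=0$, the function $W$ does not increase at jumps. By (A4), $e^{2\chi_ct}W(\phi(t,j))$ is then nonincreasing along every solution. Since $t\ge(j-1)T_1$, inequality (12) holds with $\rho=e^{-2\chi_cT_1}$, $c_1=\min\{\alpha_1,\omega_1\}$ and $c_2=\max\{\alpha_2,\omega_2\}/\rho$. It was shown above that (12) implies (3).

(ii) Items (A1) and (A2) follow from the bounds on the coefficients in (5). The derivations of (9) and (10) did not use $Q_J\succ0$, so (10) gives (A3) with $\varpi_d=0$. Choose $\kappa>0$ such that $\mathsf R(s)\preceq-\kappa I$ at both ends of $[1,e^{\delta T_2}]$, and hence on the whole interval. Then (9) gives $\dot V\le-\kappa e^{-\delta T_2}|x|^2_{\mathcal A}$. With the upper bounds in (A1) and (A2), this yields (A4), and item (i) applies. ∎

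## IV. Example

The following scalar example separates the two stability mechanisms. Take $A=0$, $C=1$, any $0<T_1\le T_2$, and

$$P_1=P_2=\delta=\eta=Y=1,\qquad X=0,\qquad Z=\tfrac12,\qquad Q_F=0,\qquad Q_J=\tfrac34.$$

The matrix $\mathsf R(s)$, for every $s$, and the matrix in (7) are respectively

$$\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad\begin{bmatrix}-1/4&1/2\\1/2&-e^{T_1}\end{bmatrix}.$$

Both are negative semidefinite. Theorem 1 therefore applies, with $L=1$, $H=-1$, $F=1/2$ and $\rho=1/4$.

The flow is $\dot\varepsilon=\tilde\theta-\varepsilon$, $\dot{\tilde\theta}=0$. From $x=(1,1,T_2)$, both errors stay constant and $V\equiv2$ until the first measurement. Thus $V$ violates (A4) for every $\chi_c>0$. The argument of [5] cannot be applied to this function, whereas (11) gives both stability and the cost bound.

## V. Conclusion

The design theorem of Ferrante and Seuret follows from the single estimate (11). Summing it bounds the cost, and for $Q_J\succ0$ iterating it gives exponential stability. The argument also shows that strictness of the flow inequalities and definiteness of the flow weight can be dropped from the hypotheses.
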